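# Transductive Learning and Universal Rates Under Massart Noise by a Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Avital, Efremenko and Hanneke (2026) bounded the excess error of transductive empirical risk minimization (TERM) under Massart noise, and used the bound to show that every concept class has one of five optimal universal rates. We give simpler proofs of both theorems at full strength. The TERM bound follows from a weighted union bound and Sauer's lemma, without Rademacher processes or local metric entropy. The same union bound allows a penalty term, so a single penalized minimization attains the universal rates $1/n$ and $\log(n)/n$, with no batch size estimation or majority vote. The matching lower bounds follow from the Cauchy–Schwarz inequality.

## 1. Introduction

Under Massart noise, each label disagrees with the Bayes classifier with probability at most $\beta<1/2$. Avital, Efremenko and Hanneke (2026), henceforth AEH, studied this condition for partial concept classes and for universal learning. They showed that the optimal universal rate is always one of $e^{-n}$, $e^{-o(n)}$, $1/n$, $\log(n)/n$, or arbitrarily slow.

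Their proof has three substantial parts. TERM is analyzed by offset symmetrization, contraction, and two imported results on local metric entropy. The universal learner estimates a batch size on a validation sample and then takes a majority over many TERM predictors. The $\log(n)/n$ lower bound adapts an imported information-theoretic bound. We replace each part.

1. We analyze TERM by one exponential moment and a union bound over the labelings of the sample. The star number enters through a short count.

2. We run TERM once, on all the candidate classes together, and charge a penalty proportional to $b^2$ for a class built from the first $b$ unlabeled points. The least adequate $b$ has a geometric tail, so the learner never needs to estimate it.

3. We derive the lower bounds for Littlestone, star and VCL trees from one inequality between two distributions.

Apart from textbook inequalities, the only result we import is the existence of measurable winning strategies in Gale–Stewart games, on which AEH also rely. We also prove the cases of the classification that AEH quote from earlier work.

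### 1.1. Background and Preliminaries

Let $P$ be a distribution on $\mathcal X\times\{0,1\}$ with marginal $P_{\mathcal X}$ and Bayes classifier $h^\star$. Write
$$er(h)=\mathbf P[h(X)\ne Y],\qquad g(x)=\big|2\,\mathbf P[Y=1\mid X=x]-1\big|,\qquad \gamma=1-2\beta .$$
The excess error of a learner $\hat h_n$ trained on $n$ i.i.d. examples is
$$\mathcal E(n,P)=\mathbb E[er(\hat h_n)]-er(h^\star)=\mathbb E\big[g(X)\,\mathbb 1\{\hat h_n(X)\ne h^\star(X)\}\big].\tag{1}$$

**Definition 1** (Massart noise). Suppose that $g(X)\ge\gamma$ almost surely. Then $P$ is *strongly $\beta$-bounded* for a class $\mathcal H$ if $\inf_{h\in\mathcal H}\mathbf P[h(X)\ne h^\star(X)]=0$. It is *weakly $\beta$-bounded* if, for every $n$, almost surely some concept agrees with $h^\star$ on $n$ i.i.d. points from $P_{\mathcal X}$.

The strong condition implies the weak one, because a concept $h$ agrees with $h^\star$ on $n$ points with probability at least $1-n\,\mathbf P[h(X)\ne h^\star(X)]$.

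**Partial Concept Classes** A partial class is a set $H\subseteq\{0,1,\star\}^{\mathcal X}$. For finite $V\subseteq\mathcal X$, let $H[V]\subseteq\{0,1\}^V$ consist of the restrictions to $V$ that never take the value $\star$. The VC dimension of $H$ is the supremum of $|V|$ over the sets with $H[V]=\{0,1\}^V$.

Let $F\subseteq\{0,1\}^V$ and $f_0\in\{0,1\}^V$. A set $S\subseteq V$ is a *star of $F$ around $f_0$* if, for every $x\in S$, some $f\in F$ differs from $f_0$ at $x$ and agrees with it on $S\setminus\{x\}$. The *star number* of $H$ is the supremum, over finite $V$, of the sizes of the stars of $H[V]$ around members of $H[V]$.

**Trees** We describe the three kinds of trees together. An *offer* in round $r\ge1$ is a pair $(x,M)$, where $x\in\mathcal X^{k_r}$ and $M\subseteq\{0,1\}^{k_r}$ is a *menu* of labelings of $x$.

| Kind | $k_r$ | Permitted menus |
|---|---|---|
| Littlestone | $1$ | $\{0,1\}$ |
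| star | $r+1$ | for any center in $\{0,1\}^{k_r}$, the $k_r$ vectors at Hamming distance one from it |
| VCL | $r$ | $\{0,1\}^{k_r}$ |

**Definition 2** (Infinite tree). An infinite tree for $\mathcal H$ has a round-$r$ offer $(x,M)$ at each node of depth $r-1$, and this node has one child for each $y\in M$. Along every finite path from the root, the labeled tuples $(x,y)$ must be consistent with a single concept of $\mathcal H$.

**Measurability Assumptions and Additional Notation** As in AEH, $\mathcal X$ is Polish and learners are universally measurable. A total class has the form $\mathcal H=\{h(t,\cdot):t\in\Theta\}$ with $\Theta$ Polish and $h$ Borel. For a partial class, we assume that realizability of a finite labeled sequence is a universally measurable condition. Logarithms are natural, and $\operatorname{Log}u=\max\{1,\log u\}$.

### 1.2. Related Work

**Massart Noise** Uniform upper bounds were developed by Massart & Nédélec (2006), Giné & Koltchinskii (2006), Hanneke & Yang (2015) and Zhivotovskiy & Hanneke (2018). Our Lemma 4 combines two ideas from this line. One is to count concepts only inside a region of disagreement. The other is to bound that region by the star number (Hanneke & Yang, 2015), which we do by a classical minimal cover argument (cf. Frankl & Pach, 1984).

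Lemma 3 uses the exponential moment method for penalized estimators (Barron & Cover, 1991), in the transductive form studied by Catoni (2007). The closest bound we know is that of Mourtada et al. (2023). They control $Q$-aggregation under the squared loss by a similar weighted sum, and they also consider the transductive setting and the star number.

**Partial Concept Classes** These classes were studied by Long (2001) and Alon et al. (2021). Zou (2026) recently found their optimal agnostic sample complexity by a chaining argument. The version of TERM analyzed here is due to Hanneke & Moran (2026).

**Universal Learning** The framework, the games and the use of forbidden patterns are due to Bousquet et al. (2021). The star game is due to Hanneke et al. (2024). Lemma 7 is a weak form of the pattern avoidance lemmas in those two papers. Trying all labelings of an unlabeled sample follows Hopkins et al. (2022) and Hanneke & Moran (2026). Our learner combines these ideas with structural risk minimization (Vapnik & Chervonenkis, 1974).

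For the lower bound we keep AEH's plan of choosing a branch greedily and using a sparse set of levels. A noisy star is also the hard instance of Hanneke (2016), which builds on Raginsky & Rakhlin (2011).

## 2. Main Results

**Partial Concept Classes under Massart Noise** Given $n$ examples and a test point, let $V$ be the set of all the instances, including the test point. TERM selects a member of $H[V]$ with the fewest mistakes on the first $\lceil n/2\rceil$ examples and evaluates it at the test point.

Throughout, ties between labelings are broken lexicographically, using a fixed Borel linear order on $\mathcal X$. Any measurable rule that treats the unlabeled points symmetrically would serve. The following is Theorem 1 of AEH, with an explicit constant and with the usual truncation of the logarithm written out.

**Theorem 1.** *Let $H$ be a partial class with VC dimension $d<\infty$ and star number $\mathfrak s\le\infty$. Let $P$ be weakly $\beta$-bounded for $H$, where $0\le\beta<1/2$. Then TERM satisfies*
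$$\mathcal E(n,P)\le \frac{110\,d}{\gamma n}\operatorname{Log}\Big(\min\Big\{\frac{\gamma n}{d},\frac{\mathfrak s}{\gamma}\Big\}\Big).$$

AEH obtain their PAC upper bound from this theorem by standard confidence boosting. We do not revisit that step.

**Universal Rates under Massart Noise** In the next definition, $P$ ranges over the strongly $\beta$-bounded distributions, and the constants $C,c>0$ may depend on $P$.

**Definition 3.** A class is *learnable at rate $R$* if some learner satisfies $\mathcal E(n,P)\le CR(cn)$ for all $P$ and $n$. It is *not learnable faster than $R$* if every learner has some $P$ with $\mathcal E(n,P)\ge CR(cn)$ infinitely often. If both hold, $R$ is the *optimal rate*. The class *requires arbitrarily slow rates* if it is not learnable faster than any $R(n)\to0$.

The optimal rate is $e^{-o(n)}$ if the class is learnable at rate $e^{-T(n)}$ for every $T(n)=o(n)$, while every learner has some $P$ and some $T(n)=o(n)$ with $\mathcal E(n,P)\ge e^{-T(n)}$ infinitely often.

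The following is Theorem 3 of AEH.

**Theorem 2.** *Let $|\mathcal H|\ge2$ and $0<\beta<1/2$.*

1. *If $\mathcal H$ is finite, the optimal rate is $e^{-n}$.*
2. *If $\mathcal H$ is infinite and has no infinite Littlestone tree, the optimal rate is $e^{-o(n)}$.*
3. *If $\mathcal H$ has an infinite Littlestone tree and no infinite star tree, the optimal rate is $1/n$.*
4. *If $\mathcal H$ has an infinite star tree and no infinite VCL tree, the optimal rate is $\log(n)/n$.*
5. *If $\mathcal H$ has an infinite VCL tree, it requires arbitrarily slow rates.*

None of our learners needs to know $\beta$, and the lower bounds hold for each fixed $\beta$. Items 3–5, which contain the rates first established by AEH, follow from Theorems 5 and 6 below. Items 1 and 2 are proved in Appendix E.

## 3. Transductive Learning Algorithm with a Penalty

Let $m\ge1$ and $2m\le N\le3m$. Draw $(X_i,Y_i)_{i\le N}$ i.i.d. from $P$, and put $V=\{X_1,\dots,X_N\}$. A *penalty* assigns to each $f\in\{0,1\}^V$ a value $p(f)\in[0,\infty]$ that depends only on $f$ and the set $V$. *Penalized TERM* computes
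$$\hat f\in\operatorname*{argmin}_{f\in\{0,1\}^V}\ \sum_{i\le m}\mathbb 1\{f(X_i)\ne Y_i\}+p(f)$$
and predicts $\hat f(X_N)$ at the test point $X_N$.

Write $f^\star=h^\star|_V$ and $D_f=\{x\in V:f(x)\ne f^\star(x)\}$. The chance that $f$ fits the labeled examples as well as $f^\star$ is exponentially small in $|D_f|$. The first lemma sums these chances.

**Lemma 3** (Union bound). *Suppose that $g(X)\ge\gamma$ and $p(f^\star)<\infty$ almost surely. Put*
$$\theta=\frac{\gamma^2}{12},\qquad Z=\sum_{f\in\{0,1\}^V}e^{-\theta|D_f|-\gamma p(f)}.$$
*For every $\lambda\in[\gamma,1]$, the excess error of penalized TERM is at most*
$$\frac{12}{m}\,\mathbb E\Big[p(f^\star)+\frac{\log Z}{\lambda}\Big]+12\lambda\,\mathbb 1\{\lambda>\gamma\}.$$

We always take $\lambda=\gamma$, except in the range $n<d/\gamma^2$ of Theorem 1. The second lemma bounds the sum independently of $|V|$.

**Lemma 4** (Counting). *Suppose that $F\subseteq\{0,1\}^V$ has VC dimension at most $d$, and that its stars around $f^\star$ have at most $s$ points. Then, whether or not $f^\star\in F$,*
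$$\sum_{f\in F}e^{-\theta|D_f|}\le(1+s/\theta)^d .$$

Theorem 1 is the case where $p=0$ on $H[V]$ and $p=\infty$ elsewhere. The proofs are in Appendix B.

## 4. Universal Rates

**Theorem 5.** *If $\mathcal H$ has no infinite star tree, it is learnable at rate $1/n$. If it has no infinite VCL tree, it is learnable at rate $\log(n)/n$.*

**Theorem 6.** *Fix $0<\beta<1/2$ and a learner. In each of the following cases, some strongly $\beta$-bounded $P$ satisfies the stated bound for infinitely many $n$.*

- *If $\mathcal H$ has an infinite star tree, $\mathcal E(n,P)\ge\beta\gamma\log(n)/(32n)$.*
- *If $\mathcal H$ has an infinite Littlestone tree, $\mathcal E(n,P)\ge\beta\gamma/(44n)$.*
- *If $\mathcal H$ has an infinite VCL tree and $R(n)\to0$ is given, $\mathcal E(n,P)\ge\beta\gamma R(n)/44$.*

We now describe the learner for Theorem 5. Each kind of tree defines a game. In round $r$, an adversary makes an offer $(x,M)$ and the learner replies with some $y\in M$. The learner wins if at some finite time no concept is consistent with all the pairs $(x,y)$ so far. If $\mathcal H$ has no infinite tree of the given kind, the learner has a universally measurable winning strategy $\sigma$ (Appendix A).

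A *position* $\pi$ is a finite, possibly empty, sequence of offers for rounds $1,2,\dots$. Let $k(\pi)$ be the tuple length in the next round, and let $\sigma_\pi(x,M)$ be the strategy's reply to the next offer. We treat these replies as forbidden patterns:
$$H_\pi[V]=\big\{f\in\{0,1\}^V:\ f(x)\ne\sigma_\pi(x,M)\text{ for every next offer }(x,M)\text{ made of distinct points of }V\big\}.$$

---

**Algorithm 1** Penalized TERM over game positions

**Input:** $n\ge 5$ examples and a test point. For the rate $1/n$, use the star game and $\kappa=1$. For the rate $\log(n)/n$, use the VCL game and $\kappa=\log n$.

1. Let $m=\lfloor n/3\rfloor$. Call the first $m$ instances $U_1,\dots,U_m$, the next $2m$ examples $(X_i,Y_i)_{i\le2m}$, and the test point $X_{2m+1}$. Put $V=\{X_1,\dots,X_{2m+1}\}$.
2. For $1\le b\le m$, let $\Pi_b$ be the set of positions whose points, read in order, form a subsequence of $U_1,\dots,U_b$. Put $F_b=\bigcup_{\pi\in\Pi_b}H_\pi[V]$. Also put $F_{m+1}=\{0,1\}^V$.
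3. Run penalized TERM with $N=2m+1$ and $p(f)=\kappa\cdot\min\{b^2:f\in F_b\}$.

---

Call $\pi$ *good* for $P$ if it almost never forbids the Bayes labels. That is, for every menu $M$ of the next round,
$$P_{\mathcal X}^{k(\pi)}\{x:\sigma_\pi(x,M)=h^\star(x)\}=0.$$

**Lemma 7** (Good positions). *Let $\sigma$ be a winning strategy in any of the three games, let $P$ be weakly $\beta$-bounded for $\mathcal H$, and let $U_1,U_2,\dots$ be i.i.d. from $P_{\mathcal X}$. There is an $\ell\ge0$ such that, with positive probability, $(U_1,\dots,U_\ell)$ is the sequence of points of a good position.*

Since $\Pi_b$ allows subsequences, every fresh block of $\ell$ points is an independent attempt at a good position. This gives the Bayes labeling an expected penalty of $O(\kappa)$. Meanwhile, a quadratic penalty grows fast enough to control the sum $Z$. Appendix C gives the proof of Theorem 5, and Appendix D proves Theorem 6.

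## 5. Conclusion

The TERM bound and the two intermediate universal rates are consequences of one inequality, Lemma 3. The difference between the two rates comes from the sum $\sum_f e^{-\theta|D_f|}$. A finite VC dimension makes this sum at most polynomial in $n$, which gives $\log(n)/n$. A finite star number makes it bounded, which gives $1/n$.

## Impact Statement

This work simplifies the proofs of known theorems in learning theory. We foresee no direct societal consequences.

## A. Deferred Preliminaries

**Sauer's lemma.** A class of VC dimension at most $d$ on at most $N$ points has at most $\sum_{j\le d}\binom Nj$ members. This sum is at most $(N+1)^d$, and it is at most $(eN/d)^d$ when $N\ge d\ge1$.

**Maclaurin's inequality.** If $m$ numbers are drawn without replacement from $a_1,\dots,a_N\ge0$, their expected product is at most $\big(\frac1N\sum_i a_i\big)^m$.

**Measurable strategies** (Gale & Stewart, 1953; Bousquet et al., 2021, Theorem B.1). Consider an infinite game in which the first player moves in Polish spaces and the second in countable sets. Suppose that the set of plays won by the second player is coanalytic, and that each play in it has a finite prefix all of whose continuations are in it. If the first player has no winning strategy, then the second has a universally measurable one.

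This applies to the games of Section 4. The offers in each round form a Polish space, and a reply is an index into a finite menu. Consistency of the first $r$ rounds with $\mathcal H$ is the projection along $\Theta$ of a Borel condition, so it is analytic. The learner wins exactly when consistency fails for some $r$, which is a coanalytic condition decided at a finite time. Finally, a winning strategy for the adversary is precisely an infinite tree.

## B. Excess Error Bound for the Transductive Algorithm (Theorem 1)

### B.1. Proof of Lemma 3

For $f\in\{0,1\}^V$, define
$$w_f(x)=g(x)\mathbb 1\{x\in D_f\},\qquad W(f)=\sum_{i\le N}w_f(X_i),$$
$$\xi_i(f)=\mathbb 1\{f(X_i)\ne Y_i\}-\mathbb 1\{f^\star(X_i)\ne Y_i\},\qquad L(f)=\sum_{i\le m}\xi_i(f).$$
Note that $W(f)\ge\gamma|D_f|$. Permuting $X_{m+1},\dots,X_N$ does not change $\hat f$, and there are at least $m$ of these points. By (1), the excess error is therefore
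$$\mathbb E\,w_{\hat f}(X_N)\le\frac1m\,\mathbb E\,W(\hat f).\tag{2}$$

Let $\mathcal G$ be the unordered multiset of $X_1,\dots,X_N$. It determines $V$, $f^\star$, $p$, $W$ and $Z$. Condition on $\mathcal G$, fix $f$, and put $\eta=\lambda^2\mathbb 1\{\lambda>\gamma\}$. We claim that
$$\mathbb E\big[e^{-\lambda\xi_i(f)}\mid X_1,\dots,X_N\big]\le1+\eta-\lambda w_f(X_i)/2 .$$
If $X_i\notin D_f$, the left side is $1$ and the claim holds. Otherwise the left side is $\cosh\lambda-g(X_i)\sinh\lambda$. For $\lambda=\gamma$ we have $\cosh\lambda-1=\tanh(\lambda/2)\sinh\lambda\le\frac12g(X_i)\sinh\lambda$. For $\gamma<\lambda\le1$ we have $\cosh\lambda-1\le\lambda^2$. In both cases the claim follows from $\sinh\lambda\ge\lambda$.

The labels are independent given the instances. Given $\mathcal G$, the points $X_1,\dots,X_m$ are drawn from it without replacement. Maclaurin's inequality and $m/N\ge1/3$ give
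$$\mathbb E\big[e^{-\lambda L(f)}\mid\mathcal G\big]\le\Big(1+\eta-\frac{\lambda W(f)}{2N}\Big)^m\le e^{m\eta-\lambda W(f)/6}.\tag{3}$$

The minimizer satisfies $L(\hat f)+p(\hat f)\le p(f^\star)$. Hence
$$e^{\lambda W(\hat f)/12-\lambda p(f^\star)}\le\sum_f e^{\lambda W(f)/12-\lambda p(f)-\lambda L(f)}.$$
By (3), the conditional expectation of the right side is at most
$$e^{m\eta}\sum_fe^{-\lambda W(f)/12-\lambda p(f)}\le e^{m\eta}Z.$$
Jensen's inequality now yields
$$\mathbb E[W(\hat f)\mid\mathcal G]\le12\,p(f^\star)+\frac{12}{\lambda}(\log Z+m\eta).$$
Substituting into (2) proves the lemma. $\square$

### B.2. Proof of Lemma 4

For $\rho\ge0$, let $F(\rho)=\{f\in F:|D_f|\le\rho\}$ and $E=\bigcup_{f\in F(\rho)}D_f$. Take a minimal subfamily of these sets $D_f$ that still covers $E$. Each member contains a point that lies in no other member, and these points form a star around $f^\star$. So the subfamily has at most $s$ members, and $|E|\le s\rho$.

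The members of $F(\rho)$ agree outside $E$, so Sauer's lemma gives $|F(\rho)|\le\sum_{j\le d}(s\rho)^j/j!$. Therefore
$$\sum_{f\in F}e^{-\theta|D_f|}=\int_0^\infty\theta e^{-\theta\rho}\,|F(\rho)|\,d\rho\le\sum_{j=0}^{d}(s/\theta)^j\le(1+s/\theta)^d.\qquad\square$$

### B.3. Proof of Theorem 1

Apply Lemma 3 with $N=n+1$ and $m=\lceil n/2\rceil$, taking $p=0$ on $H[V]$ and $p=\infty$ elsewhere. The weak condition gives $f^\star\in H[V]$ almost surely. If $d=0$, then $H[V]=\{f^\star\}$ and the excess error is zero. So assume $1\le d\le\mathfrak s$.

If $\mathfrak s<\infty$, take $\lambda=\gamma$. Lemma 4 gives
$$\mathcal E(n,P)\le\frac{24d}{\gamma n}\log\Big(1+\frac{12\mathfrak s}{\gamma^2}\Big)\le\frac{110\,d}{\gamma n}\operatorname{Log}\frac{\mathfrak s}{\gamma}.$$

It remains to prove $\mathcal E(n,P)\le110\,\varphi(\gamma n/d)$, where $\varphi(u)=\operatorname{Log}(u)/u$ is decreasing. This is trivial if $n<d$. Otherwise take $\lambda=\max\{\gamma,\sqrt{d/n}\}$ and put $u=\lambda n/d$. Since $u^2\ge n/d$, Sauer's lemma gives $Z\le(2eu^2)^d$. If $\lambda>\gamma$, then $\lambda=1/u$. Thus
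$$\mathcal E(n,P)\le\frac{24\log(2eu^2)+12}{u}\le110\,\varphi(u)\le110\,\varphi(\gamma n/d).\qquad\square$$

## C. Proof of the Universal Upper Bounds (Theorem 5)

### C.1. Proof of Lemma 7

A position *drawn from $U$* is specified by a finite increasing sequence of indices and a choice of menus. There are countably many specifications.

Suppose such a position $\pi$ is not good. Then for some menu $M$, a fresh tuple $x$ satisfies $\sigma_\pi(x,M)=h^\star(x)$ with positive probability. Infinitely many independent tuples follow the last index of $\pi$. So, almost surely, every position drawn from $U$ that is not good can be extended, using later points of $U$, by an offer to which $\sigma$ replies with the Bayes labels.

Start at the empty position and extend it in this way until it is good. Almost surely $h^\star$ is consistent with $\mathcal H$ on every finite part of $U$, so an infinite sequence of extensions would defeat $\sigma$. Hence, almost surely, some position drawn from $U$ is good.

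By countability, some fixed sequence of indices carries a good position with positive probability. If its length is $\ell$, its points have the same law as $(U_1,\dots,U_\ell)$. $\square$

### C.2. Proof of Theorem 5

Algorithm 1 makes finitely many evaluations of $\sigma$ and Borel comparisons, so it is universally measurable. Fix a strongly $\beta$-bounded $P$. We bound the two terms in Lemma 3.

**The penalty of the Bayes labeling.** For the analysis, extend $U_1,\dots,U_m$ to an infinite i.i.d. sequence $U$, independent of the other data. Let $B$ be the least $b\ge1$ such that $\Pi_b$ contains a good position. The law of $B$ does not depend on $n$. Let $a>0$ be the probability in Lemma 7. Considering $j$ disjoint blocks of length $\ell$ gives $\mathbf P[B>j\ell+1]\le(1-a)^j$, so $\mathbb EB^2<\infty$.

Any tuple of the $X_i$ with distinct indices is an i.i.d. sample independent of $U$. So, given $U$, each good $\pi\in\Pi_m$ has $f^\star\in H_\pi[V]$ almost surely. Thus $f^\star\in F_B$ if $B\le m$, and $f^\star\in F_{m+1}$ always. In either case,
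$$p(f^\star)\le\kappa B^2.\tag{4}$$

**The sum $Z$.** There are at most $2^k$ menus on $k$ points, so $|\Pi_b|\le\sum_j\binom bj2^j=3^b$. Every $\pi\in\Pi_b$ has $k(\pi)\le b+1$, because tuple lengths start at $1$ or $2$ and grow by one in each round.

On any $k(\pi)$ distinct points, $H_\pi[V]$ misses a member of every menu. Its VC dimension is therefore at most $b$. In the star game, it also has no star with more than $b$ points, around any center.

For the star game, Lemma 4 now gives
$$\sum_{f\in F_b}e^{-\theta|D_f|}\le4^b(1+b/\theta)^b .$$
This also holds for $b=m+1$, since $|F_{m+1}|\le4^{m+1}$. As $\kappa=1$,
$$Z\le\sum_{b\ge1}4^b(1+b/\theta)^b\,e^{-\gamma b^2},$$
which is a finite constant depending only on $\gamma$.

For the VCL game, Sauer's lemma gives $|F_b|\le4^b(n+1)^b\le n^{2b}$, again including $b=m+1$. As $\kappa=\log n$ and $3b-\gamma b^2\le3/\gamma$,
$$Z\le\sum_{b\ge1}n^{2b-\gamma b^2}\le n^{3/\gamma}\sum_{b\ge1}n^{-b}\le n^{3/\gamma}.$$

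In both games, $\log Z\le C_\gamma\kappa$ for a constant $C_\gamma$. Apply Lemma 3 conditionally on $U$, with $\lambda=\gamma$, and use (4):
$$\mathcal E(n,P)\le\frac{12\,\kappa}{\lfloor n/3\rfloor}\Big(\mathbb EB^2+\frac{C_\gamma}{\gamma}\Big).\qquad\square$$

## D. Proof of the Universal Lower Bounds (Theorem 6)

In this appendix, every distribution flips its Bayes label with probability exactly $\beta$. Let $Q,Q'$ be two such distributions with the same marginal, whose Bayes labels differ on a set of mass at most $q$. Their likelihood ratio is at most $1/\beta$ on that set and equals $1$ elsewhere. So $\mathbb E_Q[(dQ'/dQ)^2]=\mathbb E_{Q'}[dQ'/dQ]\le1+q/\beta$. By Cauchy–Schwarz, every event $A$ determined by $n$ examples satisfies
$$Q^n(A)\ge e^{-nq/\beta}\,\big(Q'^{\,n}(A)\big)^2.\tag{5}$$

Fix a learner and an infinite tree, and consider a node $(x,M)$ in a round $r\ge2$. Each of its points receives both labels in $M$, so none of them occurs at an ancestor. Any two of its coordinates receive different labels under some $y\in M$, so its points are distinct.

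An *$(r,\zeta)$-problem* consists of such a node together with a marginal that puts mass $\zeta$ on each of its points and the remaining mass on points of its ancestors. For $y\in M$, let $Q_y$ have this marginal, with Bayes labels given by the path to the node followed by $y$. Let $\mathrm{err}_n(y)$ be the expected number of the node's points at which $\hat h_n$ differs from $y$ when trained on $Q_y^n$.

**Lemma 8** (Choosing a branch). *Suppose that $r_n\to\infty$ and $k_{r_n}\zeta_n\to0$. Suppose also that, for all large $n$, every $(r_n,\zeta_n)$-problem has $\max_y\mathrm{err}_n(y)\ge a_n$. Then some strongly $\beta$-bounded $P$ has $\mathcal E(n,P)\ge\gamma\zeta_na_n/2$ for infinitely many $n$.*

**Proof:** Choose an infinite set $I$ of large integers, so sparse that $r_n\ge2$ is strictly increasing on $I$ and
$$\sum_{t\in I}k_{r_t}\zeta_t\le\frac12,\qquad\tau_n:=\sum_{t\in I,\ t>n}k_{r_t}\zeta_t\le\frac1{4n}\quad\text{for }n\in I.$$

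Fix a point $x_0$ of the root and walk down the tree. On reaching round $r_n$ with $n\in I$, put mass $\zeta_t$ on each point visited in round $r_t$, for all $t\in I$ with $t\le n$. Put the remaining mass on $x_0$. This is an $(r_n,\zeta_n)$-problem. Move to a child $y$ with $\mathrm{err}_n(y)\ge a_n$, and set $P_{(n)}=Q_y$. In all other rounds, move to any child.

Let $P$ put mass $\zeta_t$ on each point visited in round $r_t$, for all $t\in I$, and the remaining mass on $x_0$. Its Bayes labels are those of the branch. Concepts consistent with longer and longer parts of the branch show that $P$ is strongly $\beta$-bounded.

For $n\in I$, the distribution $P_{(n)}$ is obtained from $P$ by moving mass $\tau_n$ to $x_0$, which already has mass at least $1/2$. So $P\ge(1-2\tau_n)P_{(n)}$ as measures, and hence $P^n\ge\frac12P_{(n)}^n$. Under $P$, the learner therefore makes at least $a_n/2$ errors in expectation at the node of round $r_n$. By (1), each costs $\gamma\zeta_n$. $\square$

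We now prove Theorem 6 by checking the hypothesis of Lemma 8.

**Star trees.** Take $r_n=\lceil\sqrt n\,\rceil$ and $\zeta_n=\beta\log(n)/(4n)$. Let $Q_j$ correspond to the child that flips the $j$-th label of the center. Let $A_j$ be the event that $\hat h_n$ disagrees with the center at the $j$-th point.

If $Q_j^n(A_j)<1/2$ for some $j$, the learner makes at least $1/2$ errors in expectation under $Q_j$. Otherwise, (5) with $q=2\zeta_n$ gives $Q_1^n(A_j)\ge1/(4\sqrt n)$ for every $j$. Under $Q_1$, each of the $r_n$ events $A_j$ with $j\ne1$ is an error. In both cases we may take $a_n=1/4$.

**Littlestone and VCL trees.** Here the menu is a full cube, and we use the averaging argument of Assouad (1983). Take $\zeta_n=\beta/n$, and let $y,y'$ differ only at the $j$-th point. Either the learner errs there with probability at least $1/2$ under $Q_y$, or, by (5), it errs there with probability at least $1/(4e)$ under $Q_{y'}$. Averaging over the cube and summing over $j$ shows that we may take $a_n=k_{r_n}/(8e)$.

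For a Littlestone tree take $r_n=n$. For a VCL tree take $r_n=\lceil\sqrt n+nR(n)\rceil$. Since $16e<44$, Lemma 8 gives the stated bounds. $\square$

## E. Exponential and Near-Exponential Rates

AEH quote items 1 and 2 of Theorem 2 from Hanneke & Moran (2026). We include proofs for completeness. The first two arguments are adapted from that work.

**Finite classes.** Some concept equals $h^\star$ almost everywhere, and the positive excess errors of the finitely many concepts are bounded away from zero. By Hoeffding's inequality and a union bound, empirical risk minimization has $\mathcal E(n,P)\le Ce^{-cn}$.

For the lower bound, put all the mass on a point where two concepts differ, and consider both Bayes labels with noise $\beta$. The sample whose labels are all $0$ has probability at least $\beta^n$ under both distributions. On this sample, the prediction is wrong for one of them. So one of the two has $\mathcal E(n,P)\ge\gamma\beta^n$ infinitely often.

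**Lower bound for infinite classes.** Choose $(x_i,y_i)$ and $h_i\in\mathcal H$ inductively. Let $x_i$ be a point where the infinitely many concepts consistent with $(x_j,y_j)_{j<i}$ do not all agree. Let $y_i$ be a label that infinitely many of them give to $x_i$, and let $h_i$ be one that gives the other label.

The points $x_i$ are distinct. Give $x_i$ mass $2^{-i}$ and use noise $\beta$. Let $P$ have Bayes labels $(y_j)_{j\ge1}$, and let $P_i$ have Bayes classifier $h_i$. These two labelings differ on mass at most $2^{1-i}$, so all the distributions are strongly $\beta$-bounded.

If $\mathcal E(n,P_i)\not\to0$ for some $i$, then $\mathcal E(n,P_i)\ge e^{-\sqrt n}$ infinitely often. Otherwise, for each $i$ and all large $n$, we have $P_i^n[\hat h_n(x_i)\ne y_i]\ge1/2$. Then (5) gives
$$\mathcal E(n,P)\ge\gamma\,2^{-i-2}\exp\big(-2^{1-i}n/\beta\big).$$
Since $i$ is arbitrary, $-\log\mathcal E(n,P)=o(n)$.

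**Upper bound when there is no infinite Littlestone tree.** Let $T(n)=o(n)$. We may assume that $T(n)\ge\log n$ and that $n$ is large. Put
$$K=\big\lfloor(n/T(n))^{1/3}\big\rfloor,\qquad m=\lfloor n/2\rfloor,\qquad J=\lfloor m/K\rfloor,$$
and note that $K\to\infty$. Form $J$ disjoint blocks of length $K$ from the first $m$ instances. For $0\le\ell<K$, the first $\ell$ points of block $j$ form a position $\pi$ of the Littlestone game. Define $h_{j\ell}(x)=1-\sigma_\pi(x,\{0,1\})$.

The learner returns the weighted majority of these classifiers. The weight of $h_{j\ell}$ is $2^{-\ell}\exp(-K\,\widehat{er}(h_{j\ell}))$, where $\widehat{er}$ is the fraction of mistakes on the next $m$ examples.

Let $\varepsilon_{j\ell}=er(h_{j\ell})-er(h^\star)$. Its law depends only on $\ell$. It is zero exactly when $h_{j\ell}=h^\star$ almost everywhere, that is, when the position is good. The variables
$$\Delta_j=\sum_{\ell<K}2^{-\ell}\Big(\mathbb 1\{\varepsilon_{j\ell}=0\}-e^{2-K\varepsilon_{j\ell}}\,\mathbb 1\{\varepsilon_{j\ell}>0\}\Big)$$
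are i.i.d. with $|\Delta_j|\le2e^2$. By dominated convergence, their mean tends to $\sum_{\ell\ge0}2^{-\ell}\,\mathbf P[\varepsilon_{1\ell}=0]$, which is positive by Lemma 7.

By Hoeffding's inequality, $\sum_j\Delta_j>0$ except with probability $e^{-cJ}$, where $c>0$ depends on $P$. Likewise, all the empirical errors are within $1/K$ of the true errors except with probability $2ne^{-2m/K^2}$.

Suppose both events hold. After a common rescaling, each weight is within a factor $e$ of $2^{-\ell}e^{-K\varepsilon_{j\ell}}$. So $\sum_j\Delta_j>0$ implies that the classifiers with $\varepsilon_{j\ell}=0$ hold a strict majority of the weight, and the output has zero excess error. Since $n/K^2\ge KT(n)$ and $T(n)\ge\log n$, for all large $n$ we obtain
$$\mathcal E(n,P)\le e^{-cJ}+2ne^{-2m/K^2}\le e^{-T(n)}.\qquad\square$$
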